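# A Half-Logarithmic Inexactness Threshold for Logarithmic-Quadratic Proximal Methods in Dimensions Three and Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic-quadratic proximal (LQP) method is known to converge when its relative error tolerances $\eta_k$ are square summable. We ask how large the tolerances may be in dimension $n\le4$, for monotone problems with a nonempty bounded solution set and proximal parameters bounded above and away from zero. For $n\le2$, the iterates approach the solution set whenever $\eta_k\to0$. For $n=3,4$, the answer involves a smooth increasing solution of $h(h(x))=\log x$: the tolerances $\eta_k=\sqrt{h(k)^\beta/k}$ guarantee that the iterates approach the solution set if and only if $\beta<1$.

**Key words:** Variational inequalities; interior proximal methods; relative errors; fractional iteration.

**AMS subject classifications:** 90C33, 49J40, 39B12

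## 1 Introduction

Let $T$ be a maximal monotone operator on $R^n$ and let $C=\{x:Ax\le b\}$, where $A$ is a $p\times n$ matrix of rank $n$ and $\mathrm{int}\,C=\{x:Ax<b\}\neq\emptyset$. The variational inequality problem asks for $x^*\in C$ and $g^*\in T(x^*)$ with

$$(x-x^*)^Tg^*\ge0,\qquad\forall x\in C.\tag{1}$$

Its solution set $S$ is the set of zeros of $\Pi=T+N_C$, where $N_C$ is the normal cone operator. The inexact proximal point algorithm seeks such a zero through the recursion

$$e^k\in x^k-x^{k-1}+\lambda_k\Pi(x^k).\tag{2}$$

Rockafellar [12] proved convergence for summable errors. Han and He [6] proved it under the relative criterion

$$\|e^k\|\le\eta_k\|x^k-x^{k-1}\|,\qquad\sum_k\eta_k^2<\infty.\tag{3}$$

The LQP method of Auslender, Teboulle and Ben-Tiba [2] changes the proximal term so that the iterates remain in $\mathrm{int}\,C$. Bnouhachem [3] showed that it converges if

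$$\|e^k\|\le\eta_k\|A(x^k-x^{k-1})\|,\qquad\sum_k\eta_k^2<\infty.\tag{4}$$

A constant relative tolerance is possible when a correction step is added; see Solodov and Svaiter [14] and, for methods of LQP type, Burachik and Svaiter [4]. Without the correction it can cause divergence [5, 14]. Recent work on uncorrected iterations uses summable tolerances [11], or obtains approximate solutions under nonsummable absolute errors [10]. For general monotone operators, we know of no published weakening of the square summability in (3) or (4).

In the estimates of [3], the rank assumption serves to compare two norms. It also means that $C$ contains no line. The iterates therefore cannot spiral outwards around a solution, which is how a constant relative error defeats (2) for a slow planar rotation. How much more error does the LQP method tolerate when the dimension leaves so little room?

We answer this question for $n\le4$ when $S$ is nonempty and bounded and $\{\lambda_k\}$ lies in a compact subset of $(0,\infty)$. Call $\{\eta_k\}$ *admissible in dimension $n$* if $\mathrm{dist}(x^k,S)\to0$ for every such problem in $R^n$ and every run of the method of Section 3. When the solution is unique, this is convergence of the whole sequence. A *half-logarithm* is a $C^1$ function $h:[1,\infty)\to[1,\infty)$ with $h'>0$ and

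$$h(h(x))=\log x\quad\text{for all large }x.\tag{5}$$

We prove the following.

- For $n\le2$, every sequence tending to zero is admissible.
- For $n=3,4$, the sequence $\eta_k=\sqrt{h(k)^\beta/k}$ is admissible if and only if $\beta<1$. For $\beta\ge1$, the iterates can tend to infinity although the solution is unique.

In particular, for $n=3,4$, the sequence $(\log k)^a/\sqrt k$ is admissible for every $a>0$, and $\exp((\log k)^a)/\sqrt k$ is admissible for no $a>0$.

## 2 Preliminaries

We use the following standard facts, for which see Chapter 12 of [13].

**Lemma 2.1.** *Every monotone subset of $R^n\times R^n$ lies in the graph of a maximal monotone operator. If $M$ and $M'$ are maximal monotone, then:*

*(a) $M+M'$ is maximal monotone whenever $\mathrm{dom}\,M\cap\mathrm{int\,dom}\,M'\ne\emptyset$;*

*(b) $I+M$ is onto, and $M$ is onto if its domain is bounded;*

*(c) if $M^{-1}(0)$ is nonempty and bounded, the image under $M$ of some bounded set contains a neighborhood of $0$.*

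The next lemma is the three-point inequality of [2], written with its remainder.

**Lemma 2.2.** *For $s,t>0$ and $u\ge0$,*

$$(t-u)(t-s)\Big(\nu+\mu\frac st\Big)=\frac{\nu+\mu}2\big((t-u)^2-(s-u)^2\big)+\Big(\frac{\nu-\mu}2+\mu\frac ut\Big)(t-s)^2.\tag{6}$$

**Proof.** Write $(t-s)(\nu+\mu s/t)=(\nu+\mu)(t-s)-\mu(t-s)^2/t$ and multiply by $t-u$. ∎

Half-logarithms exist. One can invert Kneser's increasing analytic solution of $\varphi(\varphi(x))=e^x$ [7] and modify the inverse on a bounded interval. They are not unique, but our results hold for each of them.

**Lemma 2.3.** *Let $h$ be a half-logarithm. For large $x$, we have $h(e^x)=e^{h(x)}$ and $h(x)/x$ is decreasing. As $x\to\infty$, for fixed $c>0$ and $0<\beta<1$,*

$$h(cx)\sim h(x),\qquad h(x)=x^{o(1)},\qquad\log x=h(x)^{o(1)},\qquad h(x^\beta)=o(h(x)).$$

**Proof.** By (5), $h$ is unbounded and $h(x)<x$ for large $x$. Computing $h\circ h\circ h$ in two ways gives $h(\log x)=\log h(x)$. Hence, for $x$ beyond some $x_1$, the positive function $d(x)=x-h(x)$ satisfies

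$$d(e^x)\ge e^{h(x)}d(x),\qquad h'(e^x)=e^{-d(x)}h'(x).$$

Every $x\ge x_1$ is reached from $[x_1,e^{x_1}]$ by iterating the exponential. Thus $\inf d>0$ and $\sup h'<\infty$ on $[x_1,\infty)$. The same two relations then give $d\to\infty$ and $h'\to0$. Consequently

$$\frac{xh'(x)}{h(x)}=h'(\log x)\to0,\qquad xh'(x)=\frac1{h'(h(x))}\to\infty.$$

The first limit and (5) give all the remaining assertions except the last. With $t=\log x$, the second limit gives $\log h(x)-\log h(x^\beta)=h(t)-h(\beta t)\to\infty$. ∎

## 3 The logarithmic-quadratic proximal method

Fix $\nu>\mu>0$. Let $a_i^T$ be the rows of $A$, put $l_i(x)=b_i-a_i^Tx$, and define $D(x,y)=d(l(x),l(y))$, where

$$d(u,v)=\sum_{i=1}^p\Big[\frac\nu2(u_i-v_i)^2+\mu\Big(v_i^2\log\frac{v_i}{u_i}+u_iv_i-v_i^2\Big)\Big].$$

On $\mathrm{int}\,C$ we have

$$\nabla_xD(x,y)=-\sum_{i=1}^pa_i\,(l_i(x)-l_i(y))\Big(\nu+\mu\frac{l_i(y)}{l_i(x)}\Big).\tag{7}$$

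Our standing assumptions are that $\mathrm{dom}\,T\cap\mathrm{int}\,C\ne\emptyset$ and that $S$ is nonempty and bounded. By Lemma 2.1, $\Pi$ is maximal monotone.

**The inexact LQP method**

- **Step 0.** Choose $x^0\in\mathrm{int}\,C$, parameters $\lambda_k\in[\lambda_L,\lambda_U]\subset(0,\infty)$ and tolerances $\eta_k\ge0$.
- **Step 1.** For $k=1,2,\dots$, find $x^k\in\mathrm{int}\,C$ and $g^k\in T(x^k)$ such that

$$e^k:=g^k+\lambda_k^{-1}\nabla_xD(x^k,x^{k-1})\quad\text{satisfies}\quad\|e^k\|\le\eta_k\|A(x^k-x^{k-1})\|.\tag{8}$$

The subproblems are solvable [2], and we consider infinite runs.

In this section $\langle x,y\rangle=x^TA^TAy$ and $|x|=\|Ax\|$. We translate the problem so that $0\in S$, and put

$$r_k=|x^k|,\qquad s_k=|x^k-x^{k-1}|,\qquad\kappa=\frac{\nu-\mu}{\nu+\mu},\qquad\alpha_k=\frac{2\lambda_k}{\nu+\mu}.$$

We write $X\lesssim Y$ when $X\le cY$ for a constant $c$ independent of the iteration and block indices. Define the affine function $Q_k$ by

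$$\alpha_kQ_k(x)=|x^k-x|^2-|x^{k-1}-x|^2+\kappa s_k^2=2\langle x^k-x^{k-1},x^k-x\rangle-(1-\kappa)s_k^2.\tag{9}$$

By (6)–(8), $Q_k(x)\le(x^k-x)^T(e^k-g^k)$ for $x\in C$. Monotonicity therefore gives a constant $c_0$ such that

$$Q_k(x)\le(x-x^k)^Tg+c_0\eta_ks_k|x^k-x|\qquad\text{if }g\in\Pi(x),\tag{10}$$

$$Q_k(x^m)+Q_m(x^k)\le c_0(\eta_ks_k+\eta_ms_m)|x^k-x^m|\qquad\text{for }k,m\ge1.\tag{11}$$

As in [3], (10) and Young's inequality give a constant $c_1$ with

$$|x^k-x^*|^2\le|x^{k-1}-x^*|^2-\frac\kappa2s_k^2+c_1\eta_k^2|x^k-x^*|^2\qquad\text{for all }x^*\in S.\tag{12}$$

**Lemma 3.1.** *If $\eta_k\to0$ and $\{x^k\}$ is bounded, then $\mathrm{dist}(x^k,S)\to0$.*

**Proof.** Let $d_k$ be the distance from $x^k$ to $S$ in the norm $|\cdot|$. By (12), $d_k^2\le d_{k-1}^2-\kappa s_k^2/2+o(1)$.

If $s_k\to0$ and $x^k\to\bar x$ along a subsequence, then (10) gives $(x-\bar x)^Tg\ge0$ on the graph of $\Pi$, so $\bar x\in S$. Hence, for each $\epsilon>0$, there is $\delta>0$ such that $d_k>\epsilon$ implies $d_k^2\le d_{k-1}^2-\delta$ for large $k$. So $d_k$ eventually enters $[0,\epsilon]$ and stays there. ∎

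It remains to exclude unbounded runs. For such a run put $R_j=4^j$ and $K_j=\min\{k:r_k\ge R_j\}$.

**Lemma 3.2.** *Suppose that $\eta_k\to0$ and $\{x^k\}$ is unbounded. There are a vector $w$ and, for all large $j$, intervals of integers $I_j\subset(K_j,K_{j+1}]$ with the following properties. On the block $I_j$ and at the index preceding it, the points $y_k=x^k/R_j$ satisfy*

$$1\le|y_k|\le8,\qquad\langle w,y_k\rangle\ge|y_k|/2.\tag{13}$$

*With $\sigma_k=s_k/R_j$ and $H_j=\sum_{I_j}\eta_k\sigma_k$,*

$$1+\sum_{I_j}\sigma_k^2+\sum_{I_j}\big||y_k|-|y_{k-1}|\big|\lesssim H_j.\tag{14}$$

*Moreover,*

$$\eta_{K_j}^2R_j\gtrsim1.\tag{15}$$

**Proof.** By (12), $r_k\le2r_{k-1}$ for large $k$, so $r_{K_j}<2R_j$. Let $I_j$ end at $K_{j+1}$ and start just after the last earlier index with $r_k\le2R_j$. This gives the first part of (13).

Define $w$ by $\langle w,x\rangle=-\sum_ia_i^Tx$. For $x\in C$,

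$$\langle w,x\rangle=\|b-Ax\|_1-\sum_ib_i\ge|x|-2\|b\|_1,$$

which gives the second part.

Taking $x=g=0$ in (10), we get $r_k^2-r_{k-1}^2+\kappa s_k^2\lesssim\eta_ks_kr_k$. Since $r_k^2$ increases by at least $12R_j^2$ across the block, summation bounds the first two terms of (14). The same inequality gives $(r_k-r_{k-1})_+\lesssim\eta_ks_k$. The total increase of $r_k$ on the block exceeds its total decrease, so the third term is bounded too.

Finally, let $k=K_j$. By Lemma 2.1(c), we can use (10) with $g=\epsilon x^k/\|x^k\|$, where $\epsilon>0$ is fixed, and with $x$ in a fixed bounded set. Since $r_k>r_{k-1}$, we have $\alpha_kQ_k(x)\ge\kappa s_k^2/2-O(1)$. Hence $r_k+s_k^2\lesssim\eta_ks_kr_k$ for large $j$. Young's inequality gives $r_k\lesssim\eta_k^2r_k^2$, and (15) follows. ∎

We first settle the line and the plane.

**Theorem 3.1.** *Under the standing assumptions, if $n\le2$ and $\eta_k\to0$, then $\mathrm{dist}(x^k,S)\to0$.*

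**Proof.** Suppose that the run is unbounded. We show that $\sum_{I_j}\sigma_k\lesssim H_j$. This is impossible for large $j$, because $0<H_j\le(\max_{I_j}\eta_k)\sum_{I_j}\sigma_k$.

For $n=1$, the points $y_k$ have the same sign by (13), and (14) gives the bound.

For $n=2$, let $(\rho_k,\phi_k)$ be polar coordinates of $y_k$, with the angle measured from $w$. By (13), $|\phi_k|\le\pi/2-c$ for a fixed $c>0$. Fix a small $\epsilon>0$, and take $j$ so large that $\eta_k\le\epsilon$ on $I_j$. The constants below do not depend on $\epsilon$.

Call step $k$ *tangential* if $0<\sigma_k\le\epsilon$ and $|\rho_k-\rho_{k-1}|\le\epsilon\sigma_k$. By (14), the other steps have total length $O(H_j/\epsilon)$. Put $\delta_k=\phi_k-\phi_{k-1}$. For a tangential step, $\sigma_k=(1+O(\epsilon))\rho_k|\delta_k|$, and its direction is within $O(\epsilon)$ of the correspondingly oriented tangent to the circle through $y_k$.

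Let $k,m$ be tangential with $\delta_k>0>\delta_m$, and put $\vartheta=1/2-\kappa/4$. We claim that

$$\phi_k-\phi_m\le\vartheta(|\delta_k|+|\delta_m|)+|\rho_k-\rho_m|.\tag{16}$$

We may assume $d=\phi_k-\phi_m>0$. By (11), either $Q_k(x^m)\le c_0\eta_ks_k|x^k-x^m|$ or the same holds with $k,m$ exchanged. The two cases are symmetric. In the first, (9) gives

$$\rho_m\sin d\le\frac{1-\kappa}2\sigma_k+O(\epsilon)(d+|\rho_k-\rho_m|).$$

Since $d\le\pi-2c$, this forces $d=O(\epsilon)$. Also $\sigma_k/\rho_m=(1+O(\epsilon))|\delta_k|+O(\epsilon)|\rho_k-\rho_m|$. As $\vartheta>(1-\kappa)/2$, we obtain (16) for small $\epsilon$.

Let $\Gamma(\rho)$ be the maximum of $-\pi$ and the numbers $\phi_k-\vartheta\delta_k-|\rho-\rho_k|$, over tangential $k$ with $\delta_k>0$. Then $\Gamma$ is $1$-Lipschitz and $|\Gamma|\le\pi$. Put $u_k=\phi_k-\Gamma(\rho_k)$. By the definition of $\Gamma$ and (16), every tangential step satisfies

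$$\mathrm{sign}(\delta_k)\,u_k\le\vartheta|\delta_k|,\qquad u_k-u_{k-1}=(1+O(\epsilon))\delta_k.$$

Hence $|u_{k-1}|-|u_k|\ge(1-2\vartheta-O(\epsilon))|\delta_k|\gtrsim\sigma_k$ at these steps. At every other step, $|u_k|$ changes by $O(\sigma_k)$. Summing gives $\sum_{I_j}\sigma_k\lesssim1+H_j/\epsilon$, which is the required bound by (14). Thus the run is bounded, and Lemma 3.1 applies. ∎

We now come to the main convergence result. Its proof shows that an unbounded run must rotate, with a frequency that tends to zero but can hardly decrease from one block to the next.

**Theorem 3.2.** *Under the standing assumptions, let $n\le4$. Suppose that $\eta_k^2\le f(k)/k$, where $f:[1,\infty)\to[1,\infty)$ is nondecreasing and*

$$f\big(k^{Mf(k)}\big)=k^{o(1)}\quad\text{as }k\to\infty,\text{ for every }M>0.\tag{17}$$

*Then $\mathrm{dist}(x^k,S)\to0$.*

**Proof.** By (17), $f(k)=k^{o(1)}$, so $\eta_k\to0$. In view of Theorem 3.1 and Lemma 3.1, we assume that $n\in\{3,4\}$ and that the run is unbounded, and derive a contradiction. Matrices are written in an orthonormal basis for $\langle\cdot,\cdot\rangle$ and measured in the operator norm.

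*Step 1: Time scales.* Iterating (12) gives $\log R_j\lesssim f(K_j)\log K_j$. By (15), $K_{j+2}/f(K_{j+2})\lesssim R_j$. Hence $K_{j+2}\le R_j^2\le K_j^{Mf(K_j)}$ for some $M$ and all large $j$. Therefore

$$j=K_j^{o(1)},\qquad L:=f(K_{j+2})\log K_{j+2}=K_j^{o(1)}.\tag{18}$$

While comparing blocks $j$ and $j+1$, we write $X\preceq Y$ if $X\le L^cY$ for a fixed $c$ and all large $j$. The symbol $O^*(Y)$ denotes a quantity of size $\preceq Y$.

Since $\sum_{I_j}\eta_k^2\le L$, (14) and the Cauchy–Schwarz inequality give $1\lesssim H_j\lesssim L$. Among the sets $I_j\cap[2^i,2^{i+1})$, choose one, $W$, with the largest value of $\sum_W\eta_k\sigma_k$. This value is $\succeq1$. Let $N\le2^i$ be the cardinality of $W$.

On $W$ we have $\eta_k^2\le L/2^i$, and $\sum_W\sigma_k^2\lesssim L$. Cauchy–Schwarz then gives $N\succeq2^i$. Thus

$$K_j\preceq N\le K_{j+1},\qquad\max_W\eta_k^2\preceq\frac1N,\qquad\sum_W\sigma_k^2\preceq1,\qquad\sum_W\sigma_k\succeq\sqrt N.\tag{19}$$

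The same construction applies to block $j+1$, with the same $L$. We mark its objects by primes. Then $N\preceq N'$, and by (18) both $N$ and $N'$ eventually exceed every fixed power of $L$.

*Step 2: Moment relations.* Choose $k\in W$ at random with probability proportional to $\alpha_k$. Put

$$y=y_k,\qquad v=\frac{y_k-y_{k-1}}{\alpha_k},\qquad\bar y=\mathbb Ey,\qquad\Sigma=\mathbb E\,yy^T,\qquad\Omega=\mathbb E\,vy^T.$$

Telescoping $y_k$ and $y_ky_k^T$, and using (19), we obtain

$$|\mathbb Ev|\preceq\frac1N,\qquad\|\Omega+\Omega^T\|\preceq\frac1N,\qquad\mathbb E|v|^2\preceq\frac1N.\tag{20}$$

Choose $m\in W'$ independently, giving $(y',v')$, and let $B=\langle v,y'\rangle+\langle v',y\rangle$. By (9) and (11),

$$2R_jR_{j+1}B\ge Q_k(0)+Q_m(0)-c_0(\eta_ks_k+\eta_ms_m)|x^k-x^m|.$$

We have $|Q_k(0)|\lesssim R_j|r_k-r_{k-1}|+s_k^2$. So (14) shows that the negative part of $B$ has expectation $\preceq1/N+1/N'\preceq1/N$. By (20), also $|\mathbb EB|\preceq1/N$. Hence

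$$\mathbb E|B|\preceq1/N.\tag{21}$$

By independence, $\mathbb E[By]=\Omega^T\bar y'+\Sigma\,\mathbb Ev'$ and $\mathbb E[Byy'^T]=\Omega^T\Sigma'+\Sigma\Omega'$. Therefore

$$|\Omega\bar y'|+\|\Omega\Sigma'-\Sigma\Omega'\|\preceq1/N.\tag{22}$$

The same argument applies to two independent samples from one block. It gives (21) for two samples from $W$, and

$$\|\Omega\Sigma-\Sigma\Omega\|\preceq1/N,\qquad|\Omega'\bar y'|+\|\Omega'\Sigma'-\Sigma'\Omega'\|\preceq1/N'.\tag{23}$$

*Step 3: The run rotates.* We prove that

$$\|\Omega\|\succeq N^{-1/2},\tag{24}$$

and the same proof gives $\|\Omega'\|\succeq N'^{-1/2}$. We apply Kruzhkov's device of doubling the variables [9] to (11), which is a two-index inequality of the kind used by Kobayashi [8].

Remove $\lceil N/L^c\rceil$ indices from each end of $W$, leaving $W^\circ$. For a sufficiently large fixed $c$, (19) and Cauchy–Schwarz give $\sum_{W^\circ}\sigma_k\succeq\sqrt N$, and hence $\sum_{W^\circ}\sigma_k^2\succeq1$.

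Put $t_k=\sum_{i<k}\alpha_i$. Choose a smooth $\chi:R\to[0,1]$ supported strictly between the first and last times of $W$, equal to $1$ at the times of $W^\circ$, and with $|\chi'|+|\chi''|\preceq1/N$. Fix a smooth compactly supported $\psi:R\to[0,1]$ equal to $1$ on $[-1,1]$. Set

$$\varphi(t,t')=\chi(t)\chi(t')\,\psi\Big(\frac{t-t'}{\sqrt N}\Big),\qquad\varphi_{km}=\varphi(t_k,t_m),\qquad d_{km}=|y_k-y_m|^2.$$

Both $(\partial_t+\partial_{t'})\varphi$ and all second derivatives of $\varphi$ are $O^*(1/N)$.

Multiply (11) by $\alpha_k\alpha_m\varphi_{km}/R_j^2$, use the first form of (9), and sum over $k,m$. After summation by parts, the coefficient of $-d_{km}$ on the left is

$$\alpha_m(\varphi_{k+1,m}-\varphi_{km})+\alpha_k(\varphi_{k,m+1}-\varphi_{km}),$$

which is $O^*(1/N)$ by Taylor's formula. Young's inequality absorbs the error terms into the terms $\kappa\sigma_k^2$ and $\kappa\sigma_m^2$, leaving further terms $O^*(d_{km}/N)$. Only pairs in $\mathcal N=\{(k,m)\in W^2:|k-m|\le c'\sqrt N\}$ occur, for a fixed $c'$. Thus

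$$\sqrt N\sum_{W^\circ}\sigma_k^2\lesssim\sum_{k,m}\varphi_{km}\sigma_k^2\preceq\frac1N\sum_{\mathcal N}d_{km}.$$

It follows that the matrix $Z=N^{-3/2}\sum_{\mathcal N}(y_k-y_m)(y_k-y_m)^T$ has trace $\succeq1$. As a quadratic form, $Z$ is at most a constant multiple of $\Sigma$. Hence $\mathrm{tr}(\Sigma Z)\gtrsim\mathrm{tr}\,Z^2\succeq1$.

Write $|x|_\Sigma=(x^T\Sigma x)^{1/2}$. The $y_k$ are bounded, and each step lies between the two indices of $O(N)$ pairs of $\mathcal N$. By the triangle inequality,

$$1\preceq\mathrm{tr}(\Sigma Z)\lesssim N^{-3/2}\sum_{\mathcal N}|y_k-y_m|_\Sigma\lesssim\sqrt N\,\mathbb E|v|_\Sigma.$$

Since $\mathbb E|v|\preceq N^{-1/2}$, Cauchy–Schwarz gives $\mathbb E(|v|_\Sigma^2/|v|)\succeq N^{-1/2}$. Here and below, quotients by $|v|$ are zero when $v=0$.

Let $(\tilde y,\tilde v)$ be an independent copy of $(y,v)$. Put $\hat v=v/|v|$ and $\tilde B=\langle v,\tilde y\rangle+\langle\tilde v,y\rangle$. By (21) for two samples from $W$,

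$$\mathbb E\frac{|v|_\Sigma^2}{|v|}=\mathbb E\big[\langle v,\tilde y\rangle\langle\hat v,\tilde y\rangle\big]=\mathbb E\big[\tilde B\langle\hat v,\tilde y\rangle\big]-\mathbb E\big[y^T\Omega\hat v\big]\le O^*(1/N)+8\|\Omega\|.$$

This proves (24).

*Step 4: Comparison of frequencies.* By (13), $|\bar y'|\gtrsim1$. Let $P_0$ be the orthogonal projection onto $(\bar y')^\perp$, and put

$$U=\tfrac12P_0(\Omega-\Omega^T)P_0,\qquad U'=\tfrac12P_0(\Omega'-\Omega'^T)P_0.$$

By (20), (22) and (23), $U=\Omega+O^*(1/N)$ and $U'=\Omega'+O^*(1/N')$. By (24), these are nonzero skew-symmetric maps on a space of dimension $n-1\le3$.

Hence $U=uJ$ and $U'=u'J'$ with $u,u'>0$, where each of $J,J'$ rotates a plane through a right angle and vanishes on its orthogonal complement. Both planes lie in $(\bar y')^\perp$, so they contain a common unit vector $\xi$. This is where $n\le4$ is used. By (20) and (24), $N^{-1/2}\preceq u\preceq N^{-1/2}$, and likewise for $u'$ with $N'$.

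Let $P=-J^2$ be the projection onto the first plane, and put $q=\frac12\mathrm{tr}(P\Sigma)$. By (23), $J\Sigma-\Sigma J=O^*(N^{-1/2})$. Combining this with the planar identity $P\Sigma P-J\Sigma J=2qP$ gives

$$\Sigma P=qP+O^*(N^{-1/2}).\tag{25}$$

Also

$$u\le\|\Omega P\|+O^*(1/N)\le(2q\,\mathbb E|v|^2)^{1/2}+O^*(1/N),$$

so $1\preceq q\le32$. It follows that

$$\omega_j:=\frac{\|\Omega\|^2}{\|\Sigma\Omega\|}=\frac uq\big(1+O^*(N^{-1/2})\big).\tag{26}$$

The number $\omega_j$ depends only on block $j$. The primed versions of (25) and (26) hold as well, the latter for $\omega_{j+1}$.

By (22), $P(U\Sigma'-\Sigma U')\xi=O^*(1/N)$. Using (25) for both blocks, and $N\preceq N'$, this becomes

$$uq'J\xi-u'q\,PJ'\xi=O^*(1/N).$$

Since $|J\xi|=1$ and $|PJ'\xi|\le1$, we get $uq'\le u'q+O^*(1/N)$. By (18), (19) and (26), for all large $j$,

$$0<\omega_j\le K_j^{-1/3},\qquad\omega_{j+1}\ge(1-K_j^{-1/3})\,\omega_j.$$

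By (18), eventually $K_j\ge j^6$, so $\sum_jK_j^{-1/3}<\infty$. The second inequality then keeps $\omega_j$ away from zero, contradicting the first. ∎

## 4 Sharpness of the criterion

**Theorem 4.1.** *Let $n\ge3$ and let $h$ be a half-logarithm. Suppose that $\eta_k>0$ for all $k$ and $\liminf k\eta_k^2/h(k)>0$. Then there is a problem (1) with $C=R^n_+$, satisfying the standing assumptions and having a unique solution, for which some run of (8) with $\lambda_k=\nu+\mu$ has $\|x^k\|\to\infty$.*

**Proof.** It suffices to treat $n=3$ and $A=-I$. In any further coordinate we use the operator $t\mapsto t-1$ and keep the iterate at $1$.

Use orthonormal coordinates in $\mathbb C\times R$, with last basis vector $w=(1,1,1)^T/\sqrt3$. We work in the cone

$$\mathcal K=\{x=z(\zeta,1):z>0,\ |\zeta|\le1/4\},$$

on which each original coordinate of $x$ is at least $z/4$. By (7), for iterates $x^k=z_k(\zeta_k,1)$ in $\mathcal K$,

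$$\lambda_k^{-1}\nabla_xD(x^k,x^{k-1})=x^k-x^{k-1}+O(s_k^2/z_k).\tag{27}$$

All $O$-constants in this proof are absolute.

*Step 1: Parameters.* Fix a small $\gamma>0$ and then a large $K_0$. Define new sequences by

$$K_{j+1}=\exp\Big(\frac{\gamma^2h(K_j)}{128}\Big),\qquad\epsilon_j=\gamma\sqrt{\frac{h(K_j)}{K_j}},\qquad\rho_j=K_j^{-2/3}.$$

By Lemma 2.3, as $K_j\to\infty$,

$$h(K_{j+1})=K_j^{1+o(1)},\quad\log K_{j+1}=K_j^{o(1)},\quad K_j=K_{j+1}^{o(1)},\quad\epsilon_j=K_j^{-1/2+o(1)}.$$

If $K_0$ is large enough, all $\epsilon_j$ and $\rho_j$ are therefore as small as we wish, and for all $j\ge1$,

$$\begin{gathered}K_{j-1}\le K_j/4,\qquad\epsilon_{j+1}\le\epsilon_j^2,\qquad\rho_j\le\epsilon_j\rho_{j-1},\\ \epsilon_j^2\rho_{j-1}\ge\frac{40\log K_j}{K_j}\ge K_j^{-2}.\end{gathered}\tag{28}$$

*Step 2: Monotone fields.* For $j\ge1$ and $\zeta\in\mathbb C$, put $t=|\zeta|$, $\tau=\min\{1,(t/\rho_j-1)_+\}$, and

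$$F_j(\zeta)=\epsilon_j\Big(\mathrm i\,\tau^2+\frac{3\rho_j\tau}t\Big)\zeta,\qquad F_j(0)=0.$$

This field is continuous, vanishes for $t\le\rho_j$, and satisfies $|F_j(\zeta)|\le4\epsilon_jt$. For $\rho_j<t<2\rho_j$, the symmetric part of its Jacobian in the polar frame is

$$\epsilon_j\begin{pmatrix}3&t\tau/\rho_j\\t\tau/\rho_j&3\rho_j\tau/t\end{pmatrix},$$

which is positive semidefinite because $9\tau/2\ge4\tau^2$. For $t>2\rho_j$, it is $\mathrm{diag}(0,3\epsilon_j\rho_j/t)$. Hence $F_j$ is monotone, and so is the continuous field $\Phi_j=\sum_{m\ge j}F_m$.

We lift these fields by the homogenization of Andersen and Ye [1]:

$$\widehat F_j(x)=z\big(F_j(\zeta),\,-\langle\zeta,F_j(\zeta)\rangle\big),\qquad x=z(\zeta,1)\in\mathcal K.$$

Then $\|\widehat F_j(x)\|\le\epsilon_jz$, $\langle\widehat F_j(x),x\rangle=0$, and

$$\langle\widehat F_j(x)-\widehat F_j(x'),x-x'\rangle=zz'\langle F_j(\zeta)-F_j(\zeta'),\zeta-\zeta'\rangle\ge0.$$

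*Step 3: The iterates.* Start from $\zeta_0=\rho_0$ and $z_0=Z_0=K_1^2$. Stage $j\ge1$ begins with $\rho_{j-1}/2\le|\zeta|\le\rho_{j-1}$ and $z=Z_{j-1}\ge K_j^2$.

During this stage write $\epsilon=\epsilon_j$ and $\delta_k=|\zeta_k-\zeta_{k-1}|$, and define $z_k$ by $z_{k-1}=(1-\epsilon\delta_k)z_k$. Each step thus increases $\log z$ by at least $\epsilon\delta_k$. The points $\zeta_k$ are defined in three phases.

(i) For $\lfloor K_j/4\rfloor$ steps, put $\zeta_k=e^{-\mathrm i\epsilon}\zeta_{k-1}$.

(ii) For another $\lfloor K_j/4\rfloor$ steps, put $\zeta_k=e^{-\mathrm i\epsilon}\zeta_{k-1}\min\{e^{\epsilon^2},1/(4|\zeta_{k-1}|)\}$.

(iii) Solve $\zeta_k+\Phi_j(\zeta_k)=\zeta_{k-1}$ repeatedly, stopping as soon as $|\zeta_k|\le\rho_j$. These equations are solvable by Lemma 2.1(b).

In phases (i) and (ii),

$$\zeta_{k-1}-\zeta_k=\mathrm i\epsilon\zeta_k+O(\epsilon^2|\zeta_k|),\qquad\delta_k\ge\frac{\epsilon|\zeta_k|}2\ge\frac{\epsilon\rho_{j-1}}4.\tag{29}$$

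By (28), phase (i) multiplies $z$ by at least $K_j^2$.

In phase (ii), the radius reaches $1/4$ after $O(\epsilon^{-2}\log K_j)=o(K_j)$ steps. At least $K_j/8$ steps are then made at that radius. So this phase multiplies $z$ by at least $\exp(K_j\epsilon^2/64)=K_{j+1}^2$.

In phase (iii), $t_k=|\zeta_k|$ is nonincreasing. When $t_k\ge2\rho_j$, the tangential component of $\Phi_j$ gives $t_{k-1}\ge\sqrt{1+\epsilon^2}\,t_k$. When $\rho_j<t_k<2\rho_j$, its radial component gives

$$t_{k-1}-t_k\ge3\epsilon(t_k-\rho_j)+3\epsilon_{j+1}\rho_{j+1},$$

so the quantity $t_k-\rho_j+\epsilon_{j+1}\rho_{j+1}$ decreases by a factor of at least $1+3\epsilon$. The phase therefore ends after

$$O(\epsilon^{-2}\log K_j+\epsilon^{-1}\log K_{j+1})=o(K_j)$$

steps. Since $|\Phi_j(\zeta)|\le|\zeta|$, we have $t_k\ge\rho_j/2$ throughout. The tangential component of $F_{j+1}$ then gives

$$\delta_k=|\Phi_j(\zeta_k)|\ge\epsilon_{j+1}\rho_j/2\qquad\text{in phase (iii)}.\tag{30}$$

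Let $Z_j$ be the final value of $z$. The entry conditions for stage $j+1$ now hold. For large $K_0$, induction shows that stage $j$ ends by time $K_j$. The sequence $z_k$ increases to infinity.

*Step 4: The operator.* We truncate each lifted field so that it becomes negligible later. Extend the graph of $\widehat F_m$, together with $(0,0)$, to a maximal monotone operator $M_m$. Let $B_m$ be the closed ball of radius $\epsilon_mZ_m$ about $0$. By Lemma 2.1,

$$\widetilde M_m=(M_m^{-1}+N_{B_m})^{-1}$$

is monotone and everywhere defined. Its values lie in $B_m$, and its graph contains every pair of $M_m$ whose second component lies in $B_m$.

Choose $g_m^k\in\widetilde M_m(x^k)$, taking $g_m^k=\widehat F_m(x^k)$ whenever this vector lies in $B_m$. In stage $j$, that is the case for all $m\ge j$. Hence

$$g^k=w+\sum_{m\ge1}g_m^k$$

is well defined. The pairs $(x^k,g^k)$ and $(0,w)$ form a monotone set. Let $T$ be a maximal monotone extension of it.

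The point $0$ solves (1), since $w$ has positive components. If $0\ne x\in C$ and $g\in T(x)$, then $x^Tg\ge x^Tw>0$, so $x$ is not a solution. Thus $S=\{0\}$.

*Step 5: The errors.* In stage $j$,

$$x^k-x^{k-1}=z_k\big[(\zeta_k-\zeta_{k-1},0)+\epsilon\delta_k(\zeta_{k-1},1)\big].$$

Thus $z_k\delta_k/2\le s_k\le2z_k\delta_k$. Since $\delta_k=O(\epsilon)$, (27) gives

$$\frac{e^k}{z_k}=\big(\zeta_k-\zeta_{k-1}+\Phi_j(\zeta_k),\,-\langle\zeta_k,\Phi_j(\zeta_k)\rangle\big)+\frac1{z_k}\Big(w+\sum_{m<j}g_m^k\Big)+O(\epsilon\delta_k).\tag{31}$$

We check that the first two terms are also $O(\epsilon\delta_k)$.

Consider the first term. In phases (i) and (ii), (28) gives $\Phi_j(\zeta_k)=\mathrm i\epsilon\zeta_k+O(\epsilon^2|\zeta_k|)$, and the bound follows from (29). In phase (iii), its planar component vanishes. If $t_k\le2\rho_j$, then $|\langle\zeta_k,\Phi_j(\zeta_k)\rangle|\le2\rho_j\delta_k$. Otherwise $\delta_k\ge\epsilon t_k$, and

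$$0\le\langle\zeta_k,\Phi_j(\zeta_k)\rangle\le6\epsilon\rho_jt_k\le6\rho_j\delta_k.$$

Both bounds suffice because $\rho_j\le\epsilon$.

Consider the second term. In phase (i), $g_m^k=0$ for $m<j$, and $z_k\ge K_j^2$. In phases (ii) and (iii), the vector in parentheses has norm at most $2Z_{j-1}$, while $z_k$ is at least $K_j^2Z_{j-1}$ and $K_{j+1}^2Z_{j-1}$, respectively. The term is therefore $O(K_j^{-2})$ in the first two phases and $O(K_{j+1}^{-2})$ in the third. By (28)–(30), it is $O(\epsilon\delta_k)$.

We conclude that $\|e^k\|\le c_*\epsilon_js_k$ in stage $j$, where $c_*$ is absolute. Choose $\gamma$ with $(c_*\gamma)^2<\liminf k\eta_k^2/h(k)$. All $\eta_k$ are positive, and $h(x)/x$ eventually decreases to zero. Hence, for large $K_0$, we have $c_*\epsilon_j\le\eta_k$ whenever $k\le K_j$. So (8) holds at every step. ∎

Combining the last two theorems gives the threshold.

**Theorem 4.2.** *Let $n\in\{3,4\}$, let $h$ be a half-logarithm, and let $c>0$. The sequence*

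$$\eta_k=c\sqrt{h(k)^\beta/k}$$

*is admissible in dimension $n$ if and only if $\beta<1$.*

**Proof.** For $\beta\ge1$, apply Theorem 4.1. For the converse we may assume $0<\beta<1$. Put $f=(1+c^2)h^\beta$ and choose $\beta'\in(\beta,1)$. By Lemma 2.3, for each $M$ we have $Mf(k)\log k\le h(k)^{\beta'}$ for large $k$. The same lemma gives

$$\log f\big(k^{Mf(k)}\big)\le O(1)+h\big(h(k)^{\beta'}\big)=o\big(h(h(k))\big)=o(\log k).$$

Thus (17) holds, and Theorem 3.2 applies. ∎

## 5 Concluding remarks

The two explicit examples in the introduction follow from $\log k=h(k)^{o(1)}$ and $\log h(k)=(\log k)^{o(1)}$. The sequence $\sqrt{h(k)/k}$ belongs to $\ell^q$ for every $q>2$. So the exponent $2$ in (4) cannot be increased for any $n\ge3$, even when the solution is unique.

Theorem 4.2 also holds for the classical recursion (2) in $R^3$, with the error test in (3). Relations (9)–(12) hold with the Euclidean norm, $\kappa=1$ and $\alpha_k=2\lambda_k$. The second part of (13) is lost, but Theorem 3.2 uses it only to pass to a space of dimension at most three, so one takes $P_0=I$. The example of Theorem 4.1 applies with $\lambda_k=1$ and no remainder in (27).

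Unlike the theorem of [3], our convergence results assume that $S$ is bounded, and they assert convergence to a single point only when the solution is unique. For $n\ge5$ we claim only the negative result of Theorem 4.1. The comparison in Step 4 of Theorem 3.2 is unavailable there, because two planes of rotation can be orthogonal to each other and to the direction of escape.

## References

[1] Andersen E D, Ye Y. On a homogeneous algorithm for the monotone complementarity problem. Math. Prog., 1999, 84: 375-399.

[2] Auslender A, Teboulle M, Ben-Tiba S. A logarithmic-quadratic proximal method for variational inequalities. Comput. Optim. Appl., 1999, 12: 31-40.

[3] Bnouhachem A. A new inexactness criterion for approximate logarithmic-quadratic proximal methods. Numer. Math. J. Chinese Univ. (English Ser.), 2006, 15: 74-81.

[4] Burachik R S, Svaiter B F. A relative error tolerance for a family of generalized proximal point methods. Math. Oper. Res., 2001, 26: 816-831.

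[5] Gárciga Otero R, Iusem A N, Svaiter B F. On the need for hybrid steps in hybrid proximal point methods. Oper. Res. Lett., 2001, 29: 217-220.

[6] Han D R, He B S. A new accuracy criterion for approximate proximal point algorithms. J. Math. Anal. Appl., 2001, 263: 343-354.

[7] Kneser H. Reelle analytische Lösungen der Gleichung $\varphi(\varphi(x))=e^x$ und verwandter Funktionalgleichungen. J. Reine Angew. Math., 1950, 187: 56-67.

[8] Kobayashi Y. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Japan, 1975, 27: 640-665.

[9] Kruzhkov S N. First order quasilinear equations in several independent variables. Math. USSR-Sb., 1970, 10: 217-243.

[10] Le B K, Mordukhovich B S, Théra M A. Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536, 2026.

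[11] Li X, Rockafellar R T, Sun D. Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519, 2026.

[12] Rockafellar R T. Monotone operators and the proximal point algorithm. SIAM J. Control Optim., 1976, 14: 877-898.

[13] Rockafellar R T, Wets R J B. Variational analysis. Springer-Verlag, Berlin, 1998.

[14] Solodov M V, Svaiter B F. A hybrid projection-proximal point algorithm. J. Convex Anal., 1999, 6: 59-70.
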